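# Superstrong mixing sums versus independent sums: a two-sided convex comparison and a criterion for the Central Limit Theorem in Lebesgue-Riesz spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\xi_1,\dots,\xi_n$ be centered integrable random vectors in a separable Banach space, and let $\xi_1^*,\dots,\xi_n^*$ be independent with the same individual laws. Suppose that the superstrong mixing coefficient $\psi$ at lag one is below an absolute constant. We prove that the mean of any even continuous convex function of $\sum\xi_i$ lies between its means at $(1-C\sqrt\psi)\sum\xi_i^*$ and at $(1+C\sqrt\psi)\sum\xi_i^*$, where $C$ is absolute. Neither stationarity nor decay of the coefficients is assumed.

We deduce that a centered integrable strictly stationary sequence with $\psi(1)<\infty$ and $\psi(k)\to0$ satisfies the Central Limit Theorem (CLT) if and only if the independent sequence with the same marginal does. In the Lebesgue-Riesz spaces this gives an explicit necessary and sufficient condition.

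**Key words and phrases:** superstrong ($\psi$-) mixing, convex order, Central Limit Theorem, Lebesgue-Riesz space, Nachapetyan's inequality, Riesz products, Bernoulli processes.

## 1. Statement of the problem, definitions, earlier results

Let $B$ be a real separable Banach space. The leading example is the Lebesgue-Riesz space $L(p)=L(p,T,\mu)$, $1\le p<\infty$, over a separable sigma-finite measure. Let $\{\xi_i\}$ be a finite or infinite sequence of centered Bochner integrable random vectors in $B$. Put

$$U_n=\sum_{i=1}^n\xi_i,\qquad S_n=n^{-1/2}U_n .$$

Let $\{\xi_i^*\}$ be independent, with $\xi_i^*$ distributed as $\xi_i$, and let $U_n^*,S_n^*$ be the corresponding sums.

**Definition 1.1.** The sequence $\{\xi_i\}$ satisfies the CLT in $B$ if $S_n$ converges in distribution to a centered, possibly degenerate, Gaussian vector in $B$.

**Definition 1.2.** The superstrong mixing coefficients are

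$$\psi(k)=\sup\left|\frac{\mathbf P(A_1\cap A_2)}{\mathbf P(A_1)\mathbf P(A_2)}-1\right|.$$

The supremum is over all $j$ and all events $A_1\in\sigma(\xi_i:i\le j)$ and $A_2\in\sigma(\xi_i:i\ge j+k)$ of positive probability. See [3] for their history; in [6] they are denoted by $\beta(k)$.

Formica, Ostrovsky and Sirota [6, Theorem 4.1] state a sufficient condition for the CLT in $L(s)$, $s\ge2$. It rests on Nachapetyan's inequality for real centered variables, quoted there in the form

$$\|S_n\|_s\le 2s\Big[\sum_{k\ge1}\psi(k)(k+1)^{(s-2)/2}\Big]^{1/s}\sup_i\|\xi_i\|_s. \tag{1.1}$$

The mixing rate required here grows with $s$. Their concluding remarks ask for other spaces and for exponential tail bounds.

Logarithmic rates are known to suffice for the scalar CLT and for scalar moment bounds, even under $\rho$-mixing (Ibragimov [8], Shao [16]). Samur [15] studied limit theorems in Banach spaces under $\varphi$-mixing, in part with a $\psi$-type hypothesis. Bigot [2] proved a CLT in $L(p)$, $p\ge2$, under a projective condition. The closest inequalities known to us are those of Bryc and Smoleński [4] and Zhang [18]. They use interlaced mixing coefficients, which control the dependence between arbitrary separated sets of indices.

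We ask whether one principle can replace (1.1) for all exponents and spaces at once. Does a superstrong mixing sum have the same size as the independent sum, from above and from below, in every norm and every moment?

**We show that it does, up to factors $1\pm C\sqrt{\psi(1)}$, whenever $\psi(1)$ is below an absolute constant (Theorem 3.1). For strictly stationary sequences with $\psi(1)<\infty$ and $\psi(k)\to0$, this leads to a necessary and sufficient condition for the CLT (Theorem 4.1).**

The difficulty is that $\psi(1)$ controls one cut of the sequence at a time. Cutting at every index costs a factor $(1+\psi(1))^{n-1}$.

Several ideas below are borrowed. Lemma 2.1 adapts the classical Riesz product construction. Covariance bounds that hold under all product tilts are a standard tool in the theory of spin systems; see Chen and Eldan [5]. Section 3 uses the theorems of Bednorz and Latała [1] and of Talagrand [17]. The passage from sublinear to convex functions is a variant of the tensorization argument of Liu [11] and van Handel [7].

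Throughout, $C$ denotes an absolute constant that may change from line to line. "Small" means below a suitable absolute constant. The $\varepsilon_i$ are independent symmetric signs, independent of everything else.

## 2. Variance and exponential estimates for superstrong mixing sums

In this section $Z=(Z_1,\dots,Z_n)$ takes finitely many values and has law $P$. Its *coefficient*, meaning its $\psi(1)$, is at most a small number $\psi$. Thus, across every cut, $P$ has density between $1-\psi$ and $1+\psi$ with respect to the product of the laws of the two sides.

The coefficient does not increase when we pass to a subsequence, group consecutive terms, or take functions of the individual terms. Pairing $Z$ termwise with an independent copy gives a sequence with coefficient at most $3\psi$.

Place the variables at points $x_1<\dots<x_n$ of the real line, and put $\ell=x_n-x_1$. For $I\subset\mathbb R$, let $Z_I=(Z_i:x_i\in I)$ have law $P_I$. If $I$ lies to the left of $J$, written $I<J$, let $1+h_{I,J}$ be the density of $(Z_I,Z_J)$ with respect to $P_I\otimes P_J$. Define

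$$\chi(I,J)=\|h_{I,J}\|_{L^2(P_I\otimes P_J)}\le\psi .$$

By Jensen's inequality, $\chi$ increases with $I$ and $J$. For $K\ge16$ a power of two, put

$$\chi_K(x,r)=\chi\big([x-Kr,x-r),\,[x+r,x+Kr)\big),\qquad A(K)=\sum_{r\in2^{\mathbb Z}}\int_{\mathbb R}\chi_K(x,r)\,dx .$$

Each scale $r$ contributes at most $\psi\ell$. The next lemma says that all scales together obey a bound of the same order.

**Lemma 2.1.** *For small $\psi$, $A(16)\le C\psi\ell$.*

**Proof.** Assume $n\ge2$ and let $d=\min_i(x_{i+1}-x_i)$. The function $\chi_K(x,r)$ vanishes unless $x\in[x_1,x_n]$ and $d/(2K)<r<\ell/2$. Hence

$$A(K)\le\psi\ell\,\big(1+\log_2(K\ell/d)\big). \tag{2.1}$$

*Step 1: three blocks.* Let $I<W<J$, let $g=g(Z_I,Z_J)$, and let $V=V(Z_W)$ be centered. Then

$$|\mathbf E\,gV|\le\big[\sqrt2\,\chi(I\cup W,J)+\chi(I,W)\big]\,\|g\|_{L^2(P_I\otimes P_J)}\|V\|_2. \tag{2.2}$$

Indeed, replace $Z_J$ by an independent copy. By Cauchy-Schwarz and $P_{I\cup W}\le2P_I\otimes P_W$, the error is bounded by the first term. Integrate out that copy and then make $Z_I$ and $Z_W$ independent. This costs at most the second term and leaves zero.

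*Step 2: two systems.* Consider the sequence of pairs $(Z_i,Z_i')$ under two expectations. Under $\mathbf E_1$ we have $Z'=Z$. Under $\mathbf E_2$ the sequence $Z'$ is an independent copy of $Z$.

In both systems the coefficient is at most $3\psi$. The quantities $\chi$ are at most twice those of $Z$, since in the second system $1+\chi^2$ is replaced by its square.

Call a function *admissible in an interval $W$* if it is a finite sum of nonnegative functions, each depending only on

$$\big(Z_{W\cap(-\infty,y)},\ Z'_{W\cap[y,\infty)}\big)$$

for some $y$ in the closure of $W$. Every admissible $R$ satisfies

$$|\mathbf E_1R-\mathbf E_2R|\le\psi\,\mathbf E_2R. \tag{2.3}$$

*Step 3: averaged products.* Choose an absolute power of two $N$ so that, for small $\psi$, the number $\delta=(5/N+4\psi)^{1/2}$ satisfies $112\delta\le1/16$. Fix $K$ and a sign $\kappa=\pm1$. By induction on $r\in2^{\mathbb Z}$ we construct $R_{x,r}$, admissible in $[x-Kr,x+Kr)$, such that

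$$\mathbf E_2R_{x,r}=1,\qquad \mathbf E_jR_{x,r}^2\le5\quad(j=1,2).$$

If $2Kr\le d$, take $R_{x,r}=1$. Otherwise put $r_-=r/(2NK)$ and

$$\bar R=\frac1N\sum_{l=1}^N R_{x+(2l-1-N)Kr_-,\;r_-}.$$

The intervals of these $N$ functions tile $W=[x-r/2,x+r/2)$. In either system, two distinct summands have covariance at most $3\psi(1+\psi)^2\le4\psi$. Thus $\operatorname{Var}_j\bar R\le\delta^2$.

Let $I=[x-Kr,x-r)$ and $J=[x+r,x+Kr)$. Define

$$\gamma_\kappa=\gamma_\kappa(x,r)=\|(\kappa h_{I,J})_+\|_{L^2(P_I\otimes P_J)},\qquad g=\gamma_\kappa^{-1}(\kappa h_{I,J})_+(Z_I,Z'_J),$$

with $g=0$ if $\gamma_\kappa=0$. Set

$$R_{x,r}=c^{-1}(1+g)\bar R,\qquad c=\mathbf E_2(1+g)\bar R\ge1 .$$

This function is admissible. Cutting on both sides of $W$ gives

$$\mathbf E_jR_{x,r}^2\le4(1+3\psi)^2\big((1+\psi)^2+\delta^2\big)\le5,$$

which completes the induction.

*Step 4: the gain at one scale.* Put $a(x,r)=\mathbf E_1R_{x,r}$ and $\bar a=\mathbf E_1\bar R$. By (2.3), both lie in $[1-\psi,1+\psi]$. Let $\theta_j=\mathbf E_j\,g(\bar R-\mathbf E_j\bar R)$. Applying (2.2) in system $j$ gives $|\theta_j|\le3\delta\chi'$, where

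$$\chi'=\chi_{8K}(x-3r/4,r/4)+\chi_{8K}(x+3r/4,r/4).$$

Also $\mathbf E_1g=\mathbf E_2g+\kappa\gamma_\kappa$ and $c=1+\mathbf E_2g+\theta_2\le3$. Consequently

$$\kappa\big(a(x,r)-\bar a\big)=\frac{\bar a\gamma_\kappa+\kappa(\theta_1-\bar a\theta_2)}{c}\ge\frac{\gamma_\kappa}4-7\delta\chi'. \tag{2.4}$$

The step function $a(\cdot,r)$ equals $1$ whenever its interval contains no $x_i$. Hence $m(r)=\int(a(x,r)-1)\,dx$ satisfies $|m(r)|\le\psi(\ell+2Kr)$. Moreover $\int(\bar a-1)\,dx=m(r_-)$. Integrating (2.4), we obtain

$$\frac14\int\gamma_\kappa(x,r)\,dx\le\kappa\big(m(r)-m(r_-)\big)+14\delta\int\chi_{8K}(x,r/4)\,dx .$$

This is trivially true when $2Kr\le d$ as well.

Sum over dyadic $r\le\ell$. The differences telescope, leaving $\log_2(2NK)$ terms, each at most $3K\psi\ell$. Adding the two signs and using $\chi_K\le\gamma_1+\gamma_{-1}$, we get

$$A(K)\le24K\log_2(2NK)\,\psi\ell+\tfrac1{16}A(8K).$$

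Iterate from $K=16$. The resulting series converges, and the remainder tends to zero by (2.1). Q.E.D.

**Proposition 2.1.** *Let $f_i=f_i(Z_i)$ be real and put $v=\sum\operatorname{Var}f_i$. For small $\psi$,*

$$\Big|\operatorname{Var}\sum f_i-v\Big|\le C\psi v .$$

**Proof.** Discard the constant $f_i$, and choose the points so that

$$x_{i+1}-x_i=\tfrac12(\operatorname{Var}f_i+\operatorname{Var}f_{i+1}).$$

Then $\ell\le v$. Let $M$ be the largest ratio $\operatorname{Var}(\sum f_i)/\sum\operatorname{Var}f_i$ over sets of consecutive indices.

Consider pairs $I<J$ of half-open dyadic intervals of equal length $s$ which are not adjacent but have adjacent parents. Each pair $x_i<x_j$ belongs to exactly one such $I\times J$.

The gap between $I$ and $J$ has length $s$ or $2s$. If $x$ is within $s/4$ of its midpoint, then $\chi(I,J)\le\chi_{16}(x,s/4)$. For fixed $s$, these midpoints are distinct multiples of $s/2$. Therefore

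$$\sum_{(I,J)}s\,\chi(I,J)\le2A(16).$$

If both intervals contain points $x_i$, the variances attached to $I\cup J$ add up to at most $8s$. The covariance of the sums over $I$ and over $J$ is then at most $4sM\chi(I,J)$ in absolute value. By Lemma 2.1,

$$\Big|\operatorname{Var}\sum f_i-v\Big|\le16MA(16)\le CM\psi v .$$

The same argument applies to every set of consecutive indices. Hence $M\le1+C\psi M$, and so $M\le2$. Q.E.D.

Say that $P$ is *$\psi$-close* to a product law $\pi=\bigotimes\pi_i$ if its coefficient is at most $\psi$ and its marginals satisfy $(1-\psi)\pi_i\le P_i\le(1+\psi)\pi_i$. A *tilt* multiplies a law by $\prod w_i(Z_i)$, where $w_i\ge0$ and $\mathbf E_\pi w_i>0$, and then normalizes it. Conditioning on a product event is a tilt.

**Lemma 2.2.** *Let $P$ be $\psi$-close to $\pi$, with $\psi$ small.*

*(a) Every tilt of $P$ is $C\psi$-close to the same tilt of $\pi$.*

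*(b) If $f_i=f_i(Z_i)$ and $|f_i|\le2$, then*

$$\Big|\log\mathbf E_P\,e^{\sum(f_i-\mathbf E_Pf_i)}-\sum\log\mathbf E_\pi e^{f_i-\mathbf E_\pi f_i}\Big|\le C\psi\sum\operatorname{Var}_\pi f_i .$$

**Proof.** If two laws agree up to factors $1\pm C\psi$, so do their tilts, with a larger $C$. Across any cut, the tilt of $P$ therefore agrees up to such factors with a product of two laws. It then also agrees with the product of its own two marginals. For the $i$-th marginal, use the same reasoning and the fact that $P$ agrees with $P_{<i}\otimes\pi_i\otimes P_{>i}$ up to factors $(1\pm\psi)^3$. This proves (a).

For (b), replace $f_i$ by $tf_i$, $0\le t\le1$. The expression inside the absolute value and its first derivative vanish at $t=0$. Its second derivative is

$$\operatorname{Var}_{P^t}\sum f_i-\sum\operatorname{Var}_{\pi^t}f_i,$$

where $P^t,\pi^t$ are the tilts by $w_i=e^{tf_i}$. Since $\operatorname{Var}f=\min_c\mathbf E(f-c)^2$, bounds on a density give the same bounds on the ratio of variances. By (a) and Proposition 2.1, the second derivative is thus at most

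$$C\psi\sum\operatorname{Var}_{\pi^t}f_i\le Ce^4\psi\sum\operatorname{Var}_\pi f_i$$

in absolute value. Q.E.D.

The next lemma uses both sides of (b). The main terms cancel, leaving a subgaussian bound with a small constant.

**Lemma 2.3.** *Let $P$ be $\psi$-close to $\pi$, with $\psi$ small. Let $O_i$ and $\phi_i$ be functions of $Z_i$ such that*

$$|\phi_i|\le1,\qquad\mathbf E_\pi(\phi_i\mid O_i)=0,\qquad\mathbf E_\pi(\phi_i^2\mid O_i)\le v_i$$

*for constants $v_i$. Then $G=\mathbf E_P(\sum\phi_i\mid O_1,\dots,O_n)$ satisfies*

$$\log\mathbf E_P\,e^{G-\mathbf E_PG}\le C\psi\sum v_i .$$

**Proof.** We may assume $v_i\le1$. Put $c_i=\log\mathbf E_\pi(e^{\phi_i}\mid O_i)$, so that $0\le c_i\le v_i$. Apply Lemma 2.2 conditionally on $O=(O_i)$. It gives

$$\log\mathbf E_P\big(e^{\sum\phi_i}\mid O\big)\ge G+\sum c_i-C\psi\sum v_i .$$

With $f_i=\phi_i-c_i$, it follows that

$$\log\mathbf E_Pe^G\le\log\mathbf E_Pe^{\sum f_i}+C\psi\sum v_i .$$

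Now $|f_i|\le2$, $\mathbf E_\pi e^{f_i}=1$ and $\operatorname{Var}_\pi f_i\le2v_i$. A second application of Lemma 2.2(b) yields

$$\log\mathbf E_Pe^{\sum f_i}\le\sum(\mathbf E_Pf_i-\mathbf E_\pi f_i)+C\psi\sum v_i .$$

Finally, $\mathbf E_Pf_i-\mathbf E_\pi f_i\le\mathbf E_P\phi_i+\psi v_i$ and $\sum\mathbf E_P\phi_i=\mathbf E_PG$. Q.E.D.

## 3. Main result: two-sided comparison with sums of independent random vectors

**Theorem 3.1.** *There are absolute constants $C_0,\psi_0>0$, with $C_0\sqrt{\psi_0}\le1/2$, for which the following holds. Let $\xi_1,\dots,\xi_n$ be centered integrable random vectors in $B$ with $\psi=\psi(1)\le\psi_0$. Then every even continuous convex $\Phi:B\to[0,\infty)$ satisfies*

$$\mathbf E\Phi\big((1-C_0\sqrt\psi)U_n^*\big)\le\mathbf E\Phi(U_n)\le\mathbf E\Phi\big((1+C_0\sqrt\psi)U_n^*\big). \tag{3.1}$$

*If each $\xi_i$ has a symmetric law, $\Phi$ need not be even.*

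**Proof.** We use two published results about finite sets $\Theta\subset\mathbb R^d$. Write $b(\Theta)=\mathbf E\max_{t\in\Theta}\sum t_i\varepsilon_i$, and let $g(\Theta)$ be the same quantity with independent standard normal variables in place of the signs.

- Bednorz and Latała [1] proved that $\Theta\subset\Theta_1+\Theta_2$, where $\sup_{\Theta_1}\|t\|_1\le Cb(\Theta)$ and $g(\Theta_2)\le Cb(\Theta)$.
- Talagrand's majorizing measure theorem [17] implies that $\mathbf E\max_\Theta\langle t,u\rangle\le Cg(\Theta)$ for every centered $u$ satisfying $\mathbf Ee^{\langle t,u\rangle}\le e^{\|t\|_2^2}$ for all $t$.

Together they show, for centered $u$, that

$$\|u\|_\infty\le\delta\ \text{ and }\ \mathbf Ee^{\langle t,u\rangle}\le e^{\delta^2\|t\|_2^2}\ \text{ for all }t\quad\Longrightarrow\quad\mathbf E\max_\Theta\langle t,u\rangle\le C\delta\,b(\Theta). \tag{3.2}$$

Let $p$ be a maximum of finitely many continuous linear functionals on $B$. In Steps 1-3 we prove

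$$|\mathbf Ep(U_n)-\mathbf Ep(U_n^*)|\le C_0\sqrt\psi\,\max_\pm\mathbf Ep(\pm U_n^*). \tag{3.3}$$

For this we may assume that the $\xi_i$ take finitely many values. Indeed, each $\xi_i$ is an $L^1$ limit of centered simple functions of itself, and $p$ is Lipschitz.

*Step 1: interpolation by swaps.* Take $\{\xi_i^*\}$ independent of $\{\xi_i\}$. For $\lambda\in[-1,1]$, let $\sigma_i$ be further independent signs with mean $\lambda$. Define

$$W_i=(Y_i,\bar Y_i)=\begin{cases}(\xi_i,\xi_i^*),&\sigma_i=1,\\(\xi_i^*,\xi_i),&\sigma_i=-1.\end{cases}$$

Put

$$X=\sum Y_i,\qquad D_i=Y_i-\bar Y_i,\qquad F(\lambda)=\mathbf Ep(X),\qquad M=\max_{\lambda,\pm}\mathbf Ep(\pm X).$$

The function $F$ is a polynomial, with $F(1)=\mathbf Ep(U_n)$ and $F(-1)=\mathbf Ep(U_n^*)$.

The sum $\sum\bar Y_i$ is distributed as $X$ at parameter $-\lambda$. The sequence $(\varepsilon_iD_i)$ is distributed as $(D_i)$ at parameter $0$. Hence

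$$\mathbf Ep\Big(\sum D_i\Big)\le2M,\qquad\mathbf Ep\Big(\sum\varepsilon_iD_i\Big)\le2M. \tag{3.4}$$

Fix $|\lambda|<1$. The law of the sequence $(\xi_i,\xi_i^*,\sigma_i)$ is $\psi$-close to the product of its marginals. Under that product law, $\sigma_i$ is independent of $W_i$, and $\mathbf E|\sigma_i-\lambda|=1-\lambda^2$. Conditioning on $W=(W_i)$ and using Lemma 2.2(a), we obtain

$$e_i:=\mathbf E(\sigma_i-\lambda\mid W),\qquad|e_i|\le C\psi(1-\lambda^2). \tag{3.5}$$

*Step 2: the error vector.* We claim that $V=\sum e_iD_i$ satisfies

$$\mathbf Ep(\pm V)\le C\sqrt{\psi(1-\lambda^2)}\;M. \tag{3.6}$$

We have $\mathbf Ee_iD_i=\mathbf E(\sigma_i-\lambda)\sigma_i(\xi_i-\xi_i^*)=0$. Denote an independent copy of the whole construction by primes. Jensen's inequality gives $\mathbf Ep(\pm V)\le\mathbf Ep(V-V')$.

Condition on the sigma-field $\mathcal G$ generated by the unordered sets $\{W_i,W_i'\}$. For $w=(y,\bar y)$ in the $i$-th set, put

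$$d(w)=y-\bar y,\qquad u_{iw}=e_i\mathbf 1_{\{W_i=w\}}-e_i'\mathbf 1_{\{W_i'=w\}} .$$

Then $V-V'=\sum_{i,w}u_{iw}d(w)$, and the vectors $d(w)$ are now deterministic. Exchanging the two copies preserves each atom of $\mathcal G$ and sends $u$ to $-u$. Thus $u$ is conditionally centered.

By Lemma 2.2(a), the conditional law of the doubled system is $C\psi$-close to a product law. Under that product law, $\sigma_i$, $\sigma_i'$ and $O_i=(W_i,W_i')$ are independent, and the two signs have mean $\lambda$. For numbers $|t_{iw}|\le1/4$, apply Lemma 2.3 with

$$\phi_i=t_{iW_i}(\sigma_i-\lambda)-t_{iW_i'}(\sigma_i'-\lambda),\qquad v_i=2(1-\lambda^2)\sum_wt_{iw}^2 .$$

The two copies are independent, so $\mathbf E(\sum\phi_i\mid W,W')=\langle t,u\rangle$. We obtain

$$\log\mathbf E\big(e^{\langle t,u\rangle}\mid\mathcal G\big)\le C\psi(1-\lambda^2)\|t\|_2^2 .$$

This extends to all $t$: on coordinates with $|t_{iw}|>1/4$, (3.5) gives the pointwise bound $|t_{iw}u_{iw}|\le C\psi(1-\lambda^2)t_{iw}^2$.

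We may therefore apply (3.2) conditionally, with $\delta=C\sqrt{\psi(1-\lambda^2)}$. It gives

$$\mathbf Ep(V-V')\le C\delta\,\mathbf Ep\Big(\sum_{i,w}\varepsilon_{iw}d(w)\Big)\le C\delta\,\mathbf Ep\Big(\sum\varepsilon_iD_i+\sum\varepsilon_i'D_i'\Big).$$

In the last inequality, Jensen's inequality supplies the extra term at indices where $W_i=W_i'$. Now (3.4) proves (3.6).

*Step 3: the derivative.* Let $\tilde b_i$ be the value of $p(X)$ with $\sigma_i$ set to $1$, minus its value with $\sigma_i$ set to $-1$. It is independent of $\sigma_i$, and $2F'(\lambda)=\sum\mathbf E\tilde b_i$. The variable

$$b_i=\sigma_i\tilde b_i=p(X)-p(X-D_i)$$

is a function of $W$. Therefore

$$\sum\mathbf Eb_i=2\lambda F',\qquad\sum\mathbf Ee_ib_i=\sum\mathbf E(\sigma_i-\lambda)b_i=2(1-\lambda^2)F'. \tag{3.7}$$

Among the functionals defining $p$, let $\tau$ be the first one with $\tau(X)=p(X)$. Then $\Delta_i=\tau(D_i)-b_i\ge0$. By (3.4) and (3.7),

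$$\sum\mathbf E\Delta_i\le2M+2|F'|,\qquad 2(1-\lambda^2)F'=\mathbf E\tau(V)-\sum\mathbf Ee_i\Delta_i .$$

Since $-p(-V)\le\tau(V)\le p(V)$, estimates (3.5) and (3.6) give

$$2(1-\lambda^2)|F'|\le C\sqrt{\psi(1-\lambda^2)}\,M+C\psi(1-\lambda^2)(M+|F'|).$$

For small $\psi$ this implies

$$|F'(\lambda)|\le C\sqrt\psi\,(1-\lambda^2)^{-1/2}M .$$

The same estimate holds with $p(-\,\cdot)$ in place of $p$. Integrating from $-1$ shows that

$$M\le\max_\pm\mathbf Ep(\pm U_n^*)+C\sqrt\psi\,M,$$

so $M\le2\max_\pm\mathbf Ep(\pm U_n^*)$. Integration over $[-1,1]$ now proves (3.3).

*Step 4: convex functions.* Concatenating $N$ independent copies of $(\xi_1,\dots,\xi_n)$ does not change $\psi(1)$. Put the $j$-th copy in the $j$-th coordinate of $B^N$ and apply (3.3).

Let $(\zeta,\eta)$ be either $(U_n,(1+C_0\sqrt\psi)U_n^*)$ or $((1-C_0\sqrt\psi)U_n^*,U_n)$. For independent copies of these vectors we get

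$$\mathbf Ep(\zeta_1,\dots,\zeta_N)\le\mathbf Ep(\eta_1,\dots,\eta_N), \tag{3.8}$$

provided that $p$ is even or the $\xi_i$ have symmetric laws.

By separability and monotone convergence, it suffices to treat $\Phi(x)=\max_a(\tau_a(x)-c_a)$ with finitely many continuous linear $\tau_a$. In the even case, take this family invariant under $(\tau,c)\mapsto(-\tau,c)$. Let $a(x)$ be the first maximizing index, put $\bar c=\mathbf Ec_{a(\zeta)}$, and fix $\epsilon>0$. Define

$$p_N(x_1,\dots,x_N)=\max\Big\{\sum_j\tau_{a_j}(x_j):\ \sum_jc_{a_j}\le N(\bar c+\epsilon)\Big\}.$$

This function is even in the even case, and $p_N\le\sum_j\Phi(x_j)+N(\bar c+\epsilon)$.

By the law of large numbers, the choice $a_j=a(\zeta_j)$ is allowed with probability tending to one. The averages $N^{-1}\sum\|\zeta_j\|$ are uniformly integrable. Hence

$$\liminf_N N^{-1}\mathbf Ep_N(\zeta_1,\dots,\zeta_N)\ge\mathbf E\Phi(\zeta)+\bar c .$$

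Together with (3.8), this gives $\mathbf E\Phi(\zeta)\le\mathbf E\Phi(\eta)+\epsilon$. Let $\epsilon\to0$. Q.E.D.

**Corollary 3.1.** *If $\psi(q)\le\psi_0$ for some $q$, then for all $n$ and all even continuous convex $\Phi\ge0$,*

$$\mathbf E\Phi(U_n)\le\mathbf E\Phi(2q\,U_n^*).$$

**Proof.** Write $U_n=\sum_{r=1}^qU_{n,r}$ according to residues modulo $q$. Convexity, Theorem 3.1 and Jensen's inequality give

$$\mathbf E\Phi(U_n)\le\frac1q\sum_r\mathbf E\Phi(qU_{n,r})\le\frac1q\sum_r\mathbf E\Phi(2qU^*_{n,r})\le\mathbf E\Phi(2qU_n^*).$$

Q.E.D.

**Remark 3.1.** Suppose $\psi(q)\le\psi_0$ and the variables are real. On each residue class, combine Theorem 3.1 with Rosenthal's inequality, whose constant has order $s/\log s$ by [9]. This replaces (1.1) by

$$\|S_n\|_s\le C\sqrt q\,\frac s{\log s}\,\sup_i\|\xi_i\|_s,\qquad s\ge2 .$$

**Remark 3.2.** Let $B=L(p)$ with $p\ge2$, and suppose $\|\xi_i\|\le1$ and $\psi(q)\le\psi_0$. Pinelis [13] proved $\mathbf P(\|S_n^*\|>y)\le2e^{-y^2/(2(p-1))}$, so $\mathbf E\exp(\|S_n^*\|^2/(4(p-1)))\le3$. Corollary 3.1 gives a bound of the kind requested in [6, Remark C]:

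$$\sup_n\mathbf P(\|S_n\|>y)\le3\exp\Big(-\frac{y^2}{16q^2(p-1)}\Big).$$

## 4. The case of stationary sequences: a criterion for the CLT

**Theorem 4.1.** *Let $\{\xi_i\}$ be a centered integrable strictly stationary sequence in $B$, with $\psi(1)<\infty$ and $\psi(k)\to0$. The following are equivalent:*

1. *$\{\xi_i^*\}$ satisfies the CLT in $B$;*
2. *$\{\xi_i\}$ satisfies the CLT in $B$;*
3. *the laws of $S_n$ are tight.*

*The implication $1\Rightarrow2$ does not require $\psi(1)<\infty$.*

**Proof.** The implication $2\Rightarrow3$ is immediate. Fix $q$ with $\psi(q)\le\min(\psi_0,1/2)$. For a finite-dimensional subspace $F$, write $\|x\|_F=\operatorname{dist}(x,F)$.

*Step 1: tightness in terms of means.* By [10, Chapter 2], the conditions

$$\sup_n\mathbf E\|S_n\|<\infty,\qquad\inf_F\limsup_n\mathbf E\|S_n\|_F=0 \tag{4.1}$$

imply tightness. Conversely, tightness and uniform integrability of $\|S_n\|$ imply (4.1), even with $\sup_n$ in place of $\limsup_n$. We check that uniform integrability follows from tightness when $\psi(1)<\infty$. This includes the independent case.

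Put $\Lambda=1+\psi(1)$, and choose $a$ with $\mathbf P(\|S_n\|>a)\le1/(4\Lambda)$ for all $n$. Given the first $i$ terms, the event $\|U_L-U_i\|>a\sqrt L$ has probability at most $1/4$, for every $L\ge i$. Ottaviani's first-passage argument therefore gives

$$\mathbf P\Big(\max_{i\le L}\|U_i\|>2a\sqrt L\Big)\le\frac13 .$$

Take $L=k(n+q)$ and $k$ blocks of length $n$ separated by gaps of length $q$. With probability at least $2/3$, all block sums have norm at most $4a\sqrt L$.

Let $\theta=\mathbf P(\|U_n\|>4a\sqrt L)$. Given the earlier blocks, each block exceeds this level with probability at least $\theta/2$. Thus $(1-\theta/2)^k\ge2/3$, whence

$$\sup_n\mathbf P\big(\|S_n\|>4a\sqrt{k(1+q)}\big)\le1/k .$$

This proves uniform integrability.

*Step 2: $1\Rightarrow2$.* By Step 1, $S_n^*$ satisfies (4.1). By Corollary 3.1 so does $S_n$, and hence $S_n$ is tight.

Let $f\in B^*$ and $s_n=\|f(U_n)\|_2$, which is finite by statement 1. Alternate blocks of length $m$ with gaps of length $k$, where $m\ge k\ge q$. Applying Theorem 3.1 separately to the blocks and to the gaps gives

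$$\limsup_n\frac{s_n}{\sqrt n}\le\big(1+C_0\sqrt{\psi(k)}\big)\frac{s_m+s_k}{\sqrt{m+k}} .$$

Take the lower limit in $m$, and then let $k\to\infty$. It follows that $s_n^2/n$ has a finite limit.

If the limit is zero, then $f(S_n)\to0$ in probability. Otherwise we use Peligrad's theorem [12]: a centered square integrable strictly stationary $\varphi$-mixing real sequence with $\liminf s_n^2/n>0$ is asymptotically normal. It applies because $\psi$-mixing implies $\varphi$-mixing. Tightness and these one-dimensional limits give the CLT.

*Step 3: independent blocks.* Assume statement 3. Fix a finite-dimensional $F$, possibly $\{0\}$. For an integrable vector $Y$ define

$$H_t(Y)=\mathbf E\Big\|\sum_{j\le\Pi_t}\varepsilon_jY^{(j)}\Big\|_F,\qquad H(t)=H_t(\xi_1).$$

Here the $Y^{(j)}$ are independent copies of $Y$, and $\Pi_t$ is an independent Poisson variable with mean $t$. We use three elementary properties.

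- $H_t(Y)$ is subadditive in $Y$, and is nondecreasing and subadditive in $t$.
- If the law of $Y$ is at most $c$ times the law of $Y'$ outside the origin, then $H_t(Y)\le H_{ct}(Y')$. This follows from Poisson superposition and Jensen's inequality.
- For centered $Y$ and integers $N\ge1$, the quantities $H_N(Y)$ and $\mathbf E\|\sum_{j\le N}Y^{(j)}\|_F$ agree up to a factor $4$. This follows from symmetrization, $\mathbf P(\Pi_N\ge N)\ge1/2$ and $\mathbf E\lceil\Pi_N/N\rceil\le2$.

Split $U_{N(m+q)}$ into $N$ blocks of length $m$ and $N$ gaps of length $q$. Apply the lower bound in Theorem 3.1 to the block sums. Apply the upper bound to each of the $q$ progressions that make up the gaps. The result is

$$H_N(U_m)\le C\,\mathbf E\|U_{N(m+q)}\|_F+Cq\,H(N). \tag{4.2}$$

*Step 4: dependence inside one block.* Let $\nu$ be the law of $\xi_1$. The vector $\xi=(\xi_1,\dots,\xi_m)$ has a density bounded by $\Lambda^m$ with respect to $\nu^{\otimes m}$.

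For a finite Borel partition $\mathcal P$ of $B$, average this density over the cells of $\mathcal P^m$, and let $\eta=(\eta_1,\dots,\eta_m)$ have the resulting density. It has the same bound and the same one-coordinate marginals. Given their cells, the $\eta_i$ are independent, with laws $\nu(\cdot\mid Q)$, $Q\in\mathcal P$.

Let $\epsilon>0$ satisfy $\epsilon':=m^2\Lambda^m\epsilon\le1/2$. By martingale convergence and maximal coupling, we can choose $\mathcal P$ and a coupling such that $D=\{\xi\ne\eta\}$ has probability at most $\epsilon^2$. The set

$$A=\bigcup_i\{x:\mathbf P(D\mid\eta_i=x)>\epsilon\}$$

has $\nu(A)\le m\epsilon$. Hence, for $\zeta=\xi$ and for $\zeta=\eta$,

$$\mathbf P(\zeta_j\in A\text{ for some }j\ne i\mid\zeta_i)\le\epsilon'. \tag{4.3}$$

Let $V(\zeta)$ be the coordinate of $\zeta$ lying in $A$ if there is exactly one, and zero otherwise. Outside the origin its law lies between $\frac m2\nu|_A$ and $m\nu|_A$. Thus $H_t(V(\eta))\le2H_t(V(\xi))$.

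On the event that exactly one $\xi_i$ lies in $A$, the vector $V(\xi)$ equals $U_m$ minus the other coordinates. By (4.3),

$$H_t(V(\xi))\le H_t(U_m)+mH(\epsilon't).$$

Now decompose

$$\sum\eta_i=\mathbf 1_{D^c}U_m+\mathbf 1_DV(\eta)+\sum_i\eta_i\mathbf 1_{D\cap\{\eta_i\notin A\}}+\sum_i\eta_i\mathbf 1_{D\cap\{\eta_i\in A,\ \eta_j\in A\text{ for some }j\ne i\}} .$$

Each term of the last two sums has law at most $\epsilon'\nu$ outside the origin. Consequently

$$H_t\Big(\sum\eta_i\Big)\le3H_t(U_m)+4mH(\epsilon't). \tag{4.4}$$

Next, discard the null cells, let $x_Q$ be the mean of $\nu(\cdot\mid Q)$, and put $\rho_F=\max_Q\|x_Q\|_F$. For nonnegative integers $\mathbf n=(n_Q)$, consider a sum of independent vectors, $n_Q$ of which have the law $\nu(\cdot\mid Q)$ shifted by $-x_Q$. Let $G(\mathbf n)$ be its expected seminorm. The function $G$ is nondecreasing and subadditive.

Consider either $U_{mN}^*$ or the sum of $N$ independent copies of $\sum\eta_i$, and let $\mathbf n$ be its vector of cell counts. Since $\sum\nu(Q)x_Q=0$, its expected seminorm differs from $\mathbf EG(\mathbf n)$ by at most

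$$\mathbf E\Big\|\sum_Q(n_Q-\mathbf En_Q)x_Q\Big\|_F\le|\mathcal P|\,m\rho_F\sqrt N .$$

Put $n_Q^0=\lceil mN\nu(Q)/2\rceil$. In both cases $n_Q/n_Q^0\to2$ in $L^1$. Monotonicity and subadditivity then give, for large $N$,

$$\tfrac12G(\mathbf n^0)\le\mathbf EG(\mathbf n)\le4G(\mathbf n^0).$$

Comparing the two cases, we obtain for large $N$

$$H(mN)\le C\,H_N\Big(\sum\eta_i\Big)+C|\mathcal P|\,m\rho_F\sqrt N. \tag{4.5}$$

*Step 5: $3\Rightarrow1$.* Put $u(t)=H(t)/\sqrt t$ and $\gamma_F=\sup_n\mathbf E\|S_n\|_F$, which is finite by Step 1. For large $t$, let $N=\lceil t/m\rceil$. Combining (4.2), (4.4) and (4.5) gives

$$u(t)\le K(\gamma_F+\rho_F)+\frac{Cq}{\sqrt m}\,u(N)+C\sqrt{m\epsilon'}\;u(\epsilon'N),$$

where $K$ depends only on $m,q,\mathcal P$.

Choose $m\ge3$, and then $\epsilon$, so that both coefficients of $u$ on the right are at most $1/4$. These choices and $\mathcal P$ do not depend on $F$. For large $t$, both $N$ and $\epsilon'N$ lie in $[1,t]$, and both tend to infinity with $t$.

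Since $u$ is locally bounded, taking suprema over bounded intervals shows that it is bounded on $[1,\infty)$. Taking upper limits then gives

$$\limsup_n\mathbf E\|S_n^*\|_F\le4\limsup_{t\to\infty}u(t)\le8K(\gamma_F+\rho_F).$$

The choice $F=\{0\}$ gives the first condition in (4.1) for $S_n^*$. For the second, choose $F$ containing all the $x_Q$ and making $\gamma_F$ arbitrarily small. Thus $S_n^*$ is tight. For independent identically distributed vectors this is equivalent to the CLT [10, Section 10.1]. Q.E.D.

**Corollary 4.1.** *Let $B=L(p,T,\mu)$, and keep the hypotheses of Theorem 4.1. For $1\le p\le2$, the CLT holds if and only if*

$$\int_T\big(\mathbf E\,\xi_1(t)^2\big)^{p/2}\mu(dt)<\infty. \tag{4.6}$$

*For $2<p<\infty$, it holds if and only if (4.6) is satisfied and*

$$\lim_{y\to\infty}y^2\,\mathbf P(\|\xi_1\|>y)=0 .$$

**Proof.** These are the necessary and sufficient conditions in the independent case; see Pisier and Zinn [14] and [10, Section 10.2]. Apply Theorem 4.1. Q.E.D.

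**Remark 4.1.** Finiteness of $\psi(1)$ follows from convergence of the series in (1.1), and it cannot be dropped from the equivalence. Let $\zeta_i$ be independent identically distributed real variables, integrable and of infinite variance. Then $\xi_i=\zeta_i-\zeta_{i+1}$ has $\psi(2)=0$ and $S_n\to0$ in probability, whereas $S_n^*$ is not tight.

## 5. Concluding remarks

**A.** Theorem 3.1 has no analogue under $\varphi$-mixing, even at an exponential rate. Consider the stationary chain on the signed unit coordinate vectors of $\ell_\infty^d$ that stays in place with probability $\theta\in(0,1)$ and is otherwise resampled uniformly. It has $\varphi(k)\le\theta^k$. For fixed $n$ and $d\to\infty$, we have $\mathbf E\|U_n^*\|\to1$. However, $\mathbf E\|U_n\|$ tends to the mean length of the longest run without resampling, which is unbounded in $n$.

**B.** We do not know whether $\sqrt\psi$ in (3.1) can be replaced by $\psi$. No smaller order is possible. Two symmetric signs with correlation $\pm\psi$ have $\psi(1)=\psi$ and $\mathbf E|\xi_1+\xi_2|=1\pm\psi$, while $\mathbf E|\xi_1^*+\xi_2^*|=1$.

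**C.** For asymmetric marginals, (3.1) is proved only for even $\Phi$. Inequality (3.3) needs no symmetry, but its right-hand side involves both $U_n^*$ and $-U_n^*$. Whether (3.1) holds for all convex functions and all centered marginals is left open.
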